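\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\idg}{idg}
\DeclareMathOperator{\aux}{aux}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spanl}{span}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
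\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\fillin}{fill}
\DeclareMathOperator{\Lim}{Lim}

\title{Reformulation and Intrinsic Degeneracy for Spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Facial reduction makes a semidefinite program strictly feasible, but it can leave the program degenerate. Im, Jung, Torregrosa-Bel\'en and Wolkowicz observed this for the \emph{vontope}, the feasible set of the semidefinite relaxation of the quadratic assignment problem, and related it to singular Jacobians in Newton's method for projection. We show that no reformulation removes this degeneracy. If the vontope of order $n$ is an affine image of a strictly feasible spectrahedron of any size, then the Jacobian has at least $n^3-O(n^2)$ zero eigenvalues at every point above a permutation. The standard formulation has $n(n-1)(n-2)-1$, and the largest possible saving is $\Theta(n^2)$. For moment matrices we show that the standard formulation is least degenerate at every point. We also determine exactly when a one-dimensional degeneracy can be removed.

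The proofs bound from below the number of auxiliary variables in semidefinite descriptions of a cone, with no restriction on the order of the matrices. In particular, the Gram matrix description of sums of squares has the fewest possible variables. The main tool is a symmetrization theorem: a semidefinite lift of a cone that is invariant under diagonal scalings can be made equivariant without increasing its order or its number of variables.
\end{abstract}

\section{Introduction}

Two regularity conditions govern Newton's method for projecting onto a spectrahedron. Strict feasibility guarantees that Lagrange multipliers exist. Nondegeneracy guarantees that they are unique and that the Jacobian at the solution is nonsingular. Both are properties of a description of the feasible set, and the first can always be obtained by changing the description, through facial reduction.

Im, Jung, Torregrosa-Belén and Wolkowicz \cite{IJTW} compare two sets from this point of view. The elliptope is nondegenerate everywhere, and their semismooth Newton method projects onto it to high accuracy. The vontope is degenerate at the permutations even after facial reduction, and there they report condition numbers of order $10^{15}$. This raises the question of whether some further regularization does for degeneracy what facial reduction does for strict feasibility.

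For polytopes one exists if size is ignored, since every polytope is a projection of a simplex. We show that for spectrahedra none exists, whatever the size, and we measure how much degeneracy has to remain.

\subsection{Reformulation Problem}

Let $\Sc^k$ be the space of real symmetric matrices of order $k$, with the trace inner product. Consider a spectrahedron
\[
\cF=\{X\in\Sc^k_+:\cA X=b\},
\]
where $\cA$ is linear and surjective. Several semidefinite blocks and nonnegative variables are included by taking block diagonal data. The \emph{degeneracy} of $X\in\cF$ is
\[
\dg(X):=\dim D(X),\qquad D(X):=\{Z\in\range\cA^*:ZX=0\}.
\]
Thus $X$ is nondegenerate in the sense of \cite{AHO,Pataki} if, and only if, $\dg(X)=0$. The number $\dg(X)$ is also the nullity of the Jacobian used in \cite{IJTW}; see Lemma~\ref{lem:jac}.

A \emph{formulation} of a convex set $C$ is a strictly feasible spectrahedron $\cF$, of any order, together with an affine map $\varphi$ such that $\varphi(\cF)=C$. The \emph{intrinsic degeneracy} of $x\in C$ is
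\[
\idg(C,x):=\min\{\dg(X):(\cF,\varphi)\text{ is a formulation of }C,\ X\in\cF,\ \varphi(X)=x\}.
\]
The formulation may depend on $x$ and may have arbitrary real data.

Our main result, Theorem~\ref{thm:vontope}, concerns the vontope $\cV_n$ and the point $R_P\in\cV_n$ of a permutation matrix $P$. For $n\ge4$ it gives $\idg(\cV_n,R_P)>0$ and
\begin{equation}\label{eq:main}
\dg(R_P)=n(n-1)(n-2)-1,\qquad \binom{n-1}{2}\le\dg(R_P)-\idg(\cV_n,R_P)\le 9n^2 .
\end{equation}
So the best reformulation removes only a fraction $\Theta(1/n)$ of the degeneracy. We also prove the following.
\begin{enumerate}[(i)]
\item For moment matrices, $\idg=\dg$ at every point. No semidefinite description of the sums of squares has fewer variables than the Gram matrix description (Corollary~\ref{cor:moment}).
\item In the doubly nonnegative cone, a matrix with $p$ zero rows has $\idg\ge\binom p2$, and this is sharp (Corollary~\ref{cor:dnn}).
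\item Under strict feasibility, a degeneracy of dimension one can be removed if, and only if, $D(X)$ is spanned by a matrix of rank two (Corollary~\ref{cor:one}).
\end{enumerate}

\subsubsection{Related Results}

Nondegeneracy for semidefinite programs is developed in \cite{AHO,Pataki}, and its role in Newton's method for projection in \cite{QiSun,IJTW}. Degeneracy is studied for doubly nonnegative projections in \cite{CLST}, for polyhedral projections in \cite{DFL}, and for Boolean moment relaxations in \cite{Kang}. These papers work with a given formulation.

The closest precedent for our question is the work of Kaibel and Walter \cite{KW}. They show that several combinatorial polytopes are projections of simple polytopes only at exponential size. Lower bounds for semidefinite lifts also usually concern size \cite{GPT}. Extending an argument of Fawzi \cite{Fawzi}, Averkov \cite{Averkov} proved that the Gram matrix description has the smallest possible block size. A bound on size does not bound the number of variables, since large matrices can replace auxiliary variables. For example, the convex hull of $SO(n)$ has a description of order $2^{n-1}$ with no auxiliary variable \cite{SPW}. The positive results that we use are the chordal completion and decomposition theorems \cite{GJSW,AHMR}, which underlie the conversion methods of \cite{FKMN}.

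Equivariant lifts are studied in \cite{GPT,FSP}, where symmetry is an additional requirement on the lift. Spectrahedra that are invariant under an orthogonal group action have equivariant descriptions \cite{BKM}. Our Theorem~\ref{thm:sym} treats noncompact groups of scalings, and it increases neither the order nor the number of variables.

Several ideas in our proofs come from elsewhere. The certificates of Lemma~\ref{lem:reduced} are those of the factorization theorem in \cite{GPT}. Rescaling a lift to make it bounded appears in \cite{BDP}. Passing to a fixed point of a solvable group is modelled on the Borel fixed point theorem, as used for border rank in \cite{BB}. Theorem~\ref{thm:rankone} uses interpolation as in \cite{Averkov}, and the generic smoothness of certificates as in \cite{Scheiderer}.

\subsection{Outline}

Section~\ref{sec:back} contains background on Jacobians and lifts. Section~\ref{sec:normal} bounds the intrinsic degeneracy by the number of auxiliary variables that the normal cone needs. Section~\ref{sec:sym} proves the symmetrization theorem, and Section~\ref{sec:lower} proves the lower bounds on auxiliary variables. We apply them in Section~\ref{sec:appl} and conclude in Section~\ref{sec:concl}.

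\section{Background}\label{sec:back}

We write $K^+$ for the nonnegative polar cone of $K$, and $N(C,x):=(C-x)^+$ for the inner normal cone of a convex set $C$ at $x$. A cone is \emph{proper} if it is closed, convex and pointed and has nonempty interior. If $\cF$ is strictly feasible, then strong duality gives
\begin{equation}\label{eq:normal}
N(\cF,X)=\range\cA^*+\{Z\succeq0:ZX=0\}.
\end{equation}

We use the following facts from \cite{BCR}. Sets and maps defined by first-order formulas from semialgebraic data are semialgebraic. A bounded semialgebraic function of one variable has a limit at infinity. A semialgebraic map on an open set is analytic on a dense open subset. Finitely many dense semialgebraic subsets of an open ball have a common point.

\subsection{Degeneracy and the Jacobian}

The method of \cite{IJTW} projects $W$ onto $\cF$ by solving $\cA P_{\Sc^k_+}(W+\cA^*y)=b$ for $y$. Let $W+\cA^*y=U\Diag(\lambda)U^T$ be a spectral decomposition. The generalized Jacobian chosen in \cite[\S4.1]{IJTW} is
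\[
Jh=\cA\Big(U\big(\Theta\circ (U^T(\cA^*h)U)\big)U^T\Big),\qquad
\Theta_{ij}=\frac{\max(\lambda_i,0)+\max(\lambda_j,0)}{|\lambda_i|+|\lambda_j|},
\]
with $\Theta_{ij}=0$ when $\lambda_i=\lambda_j=0$. The computation in \cite[\S5.2]{IJTW} also gives its nullity.

\begin{lemma}\label{lem:jac}
Let $y$ be a solution and let $X=P_{\Sc^k_+}(W+\cA^*y)$. Then $J$ has nullity $\dg(X)$.
\end{lemma}
\begin{proof}
The map $J$ is symmetric. With $H=U^T(\cA^*h)U$ we have $\langle h,Jh\rangle=\sum_{i,j}\Theta_{ij}H_{ij}^2\ge0$. Hence $Jh=0$ if, and only if, $H_{ij}=0$ whenever $\lambda_j>0$. This means $(\cA^*h)X=0$. Finally, $\cA^*$ is injective.
\end{proof}

\subsection{Auxiliary Variables and Lifts}

\begin{definition}\label{def:aux}
For a closed convex cone $N$ in a Euclidean space $\E$, let $\aux(N)$ be the least $\delta$ such that
\[
N=\{u\in\E':M(u,w)\succeq0\text{ for some }w\in\R^\delta\}
\]
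for some subspace $\E'\subseteq\E$, some $k$, and some linear map $M:\E'\times\R^\delta\to\Sc^k$.
\end{definition}

Allowing a constant term in $M$ does not change this number.\footnote{Replace the spectrahedron in the variables $(u,w)$ by its tangent cone at a point above $u=0$. This cone is given by a homogeneous linear matrix inequality, and it still projects onto $N$.} By substitution,
\begin{equation}\label{eq:mono}
\aux(T^{-1}(N))\le\aux(N)\qquad\text{for every linear map $T$ into $\E$}.
\end{equation}

Now let $N\ne\{0\}$ be proper. A \emph{lift} of $N$ of order $k$ is a subspace $L\subseteq\Sc^k$ with a linear map $\pi:L\to\E$ such that $\pi(L\cap\Sc^k_+)=N$. A matrix $Z\in L$ \emph{lies above} $\pi Z$, and the \emph{fibre} of $u$ is the set of positive semidefinite matrices above $u$.

The least value of $\dim\ker\pi$ over all lifts is $\aux(N)$. Indeed, a lift gives a description with $\dim\ker\pi$ auxiliary variables. Conversely, in Definition~\ref{def:aux}, $M(u,w)=0$ implies $\pm u\in N$ and so $u=0$. Therefore $\pi(M(u,w)):=u$ defines a lift with $\dim\ker\pi\le\delta$.

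We call a lift \emph{minimal} if $\dim\ker\pi=\aux(N)$ and its order is least among such lifts. We call it \emph{reduced} if $L$ contains a positive definite matrix and $\ker\pi\cap\Sc^k_+=\{0\}$. The fibres of a reduced lift are compact.

\begin{lemma}\label{lem:reduced}
Let $(L,\pi)$ be a lift of a proper cone $N$.
\begin{enumerate}[(i)]
\item If $L$ contains a positive definite matrix, then every $\ell\in N^+$ has a \emph{certificate}, i.e., a matrix $A\succeq0$ with $\langle A,Z\rangle=\langle\ell,\pi Z\rangle$ for all $Z\in L$.
\item If the lift is not reduced, then there is a lift of smaller order whose kernel has no larger dimension. In particular, minimal lifts are reduced.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) follows from $(L\cap\Sc^k_+)^+=L^\perp+\Sc^k_+$, which is a case of \eqref{eq:normal}.

For (ii), if $L$ contains no positive definite matrix, restrict to the span of the minimal face of $\Sc^k_+$ containing $L\cap\Sc^k_+$. Otherwise, let $0\ne Z_0\in\ker\pi\cap\Sc^k_+$, and let the columns of $V$ be a basis of the null space of $Z_0$. Every certificate is orthogonal to $Z_0$, so it has the form $VA'V^T$ with $A'\succeq0$. It follows that $Z\in L$ and $V^TZV\succeq0$ imply $\pi Z\in N^{++}=N$. In particular, $V^TZV=0$ implies $\pi Z=0$. Hence $V^TZV\mapsto\pi Z$ defines the required lift on $V^TLV$.
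\end{proof}

\section{Degeneracy under Reformulation}\label{sec:normal}

\subsection{A Lower Bound from the Normal Cone}

The normal cone does not depend on the formulation, and the optimality conditions of each formulation describe it.

\begin{theorem}\label{thm:normal}
Let $(\cF,\varphi)$ be a formulation of $C$ of order $k$. Let $X\in\cF$, $x=\varphi(X)$ and $N=N(C,x)$. Then the following hold.
\begin{enumerate}[(i)]
\item $\dg(X)\ge\aux(N)$. Hence $\idg(C,x)\ge\aux(N)$.
\item For every $W\in x-\relint N$, the point $X$ solves $\min\{\frac12\|\varphi(Y)-W\|^2:Y\in\cF\}$, and the set of Lagrange multipliers has dimension at least $\aux(N)$.
\item If $\dg(X)=0$, then $N=\{u\in\spanl N:M(u)\succeq0\}$ for a linear map $M$ into $\Sc^k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\varphi_0$ be the linear part of $\varphi$. Then $u\in N$ if, and only if, $\varphi_0^*u\in N(\cF,X)$. By \eqref{eq:normal}, $N$ is the projection of the convex cone
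\[
Q=\{(u,Z):Z\succeq0,\ ZX=0,\ \varphi_0^*u-Z\in\range\cA^*\}.
\]
Note that $Q=\{(u,Z)\in\spanl Q:Z\succeq0\}$. Put $D_0=\{Z:(0,Z)\in\spanl Q\}$, a subspace of $D(X)$. Choose a linear map $M$ on $\spanl N$ with $(u,M(u))\in\spanl Q$ for all $u$. Then
\[
N=\{u\in\spanl N:M(u)+Z\succeq0\text{ for some }Z\in D_0\}.
\]
So $\aux(N)\le\dim D_0\le\dg(X)$, and (i) and (iii) follow.

For (ii), put $u=x-W$. The multipliers correspond affinely and bijectively to the matrices $Z$ with $(u,Z)\in Q$. Since $u\in\relint N$, one such pair lies in $\relint Q$. Therefore these matrices form a set of dimension $\dim D_0$.
\end{proof}

\begin{remark}\label{rem:slater}
Without strict feasibility every feasible point is degenerate \cite[\S2.3]{IJTW}. So if $\aux(N)>0$, then no spectrahedron that maps affinely onto $C$, strictly feasible or not, has a nondegenerate point above $x$.
\end{remark}

Item (iii) already constrains every relaxation of the quadratic assignment problem that projects onto the doubly stochastic matrices.

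\begin{corollary}\label{cor:birkhoff}
Let $n\ge2$. If a formulation of the set of $n\times n$ doubly stochastic matrices has a nondegenerate point above a permutation matrix, then its order is at least $(n-1)!$.
\end{corollary}
\begin{proof}
We may take the permutation matrix to be $I$. For each $n$-cycle $P$, the doubly stochastic matrices supported in the support of $I+P$ form the edge $[I,P]$. So $N$ is a full-dimensional polyhedral cone with at least $(n-1)!$ facets. Take $M$ from Theorem~\ref{thm:normal}(iii) and remove the common null space of its values. Then $\det M(u)$ has degree at most $k$, is positive in the interior of $N$, and vanishes on every facet. Hence $k\ge(n-1)!$.
\end{proof}

\subsection{Removable Degeneracy}

Reformulation can help when the degeneracy comes from a chordal pattern of zeros in some basis.

\begin{prop}\label{prop:remove}
Let $\cF$ be strictly feasible and let $X\in\cF$. Suppose that $a_1,\dots,a_p$, $p\ge2$, are linearly independent and that $a_ia_j^T+a_ja_i^T\in D(X)$ for all $i<j$. Then $\idg(\cF,X)\le\dg(X)-\binom p2$.
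\end{prop}
\begin{proof}
After a congruence, $a_i$ is the unit vector $e_i$. Then the first $p$ rows of $X$ vanish. Elements of $\range\cA^*$ are constant as functionals on $\cF$, so every $Y\in\cF$ satisfies $Y_{ij}=0$ for $i<j\le p$. This pattern is chordal, with maximal cliques $K_i=\{i,p+1,\dots,k\}$, $i\le p$. By \cite{AHMR}, the positive semidefinite matrices with this pattern are exactly the sums $Y^1+\dots+Y^p$ with $Y^i\succeq0$ supported on $K_i\times K_i$.

Let $\mathcal H$ be a complement in $\range\cA^*$ of the span of the $\binom p2$ given matrices. Take the blocks $Y^i[K_i]\succeq0$ as variables and impose $\langle H,\sum_iY^i\rangle=\langle H,X\rangle$ for $H\in\mathcal H$. Summation maps this spectrahedron onto $\cF$. It is strictly feasible, because a linear map takes the interior of a convex cone onto the relative interior of its image.

Consider the point $Y^i=X/p$, $i\le p$. The matrix $\blkdiag(H[K_1],\dots,H[K_p])$ annihilates it if, and only if, $HX=0$. So its degeneracy is at most $\dim(\mathcal H\cap D(X))=\dg(X)-\binom p2$.
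\end{proof}

\section{Symmetrization of Lifts}\label{sec:sym}

We regard $\R^p_{++}$ as a group under the entrywise product and write $c^\omega=\prod_ic_i^{\omega_i}$. Let $\E=\bigoplus_{\omega\in\mathbb Z^p}\E_\omega$, and let $\tau(c)$ act on $\E_\omega$ as multiplication by $c^\omega$. We put $\E_\omega=\{0\}$ for nonintegral $\omega$.

\begin{definition}
A lift $(L,\pi)$ of order $k$ is \emph{graded} if there are $\chi^1,\dots,\chi^k\in\R^p$ such that the matrices $\rho(c)=\Diag(c^{\chi^1},\dots,c^{\chi^k})$ satisfy
\begin{equation}\label{eq:equiv}
\rho(c)Z\rho(c)^T\in L,\qquad \pi\big(\rho(c)Z\rho(c)^T\big)=\tau(c)\pi Z,\qquad\forall Z\in L,\ c\in\R^p_{++}.
\end{equation}
\end{definition}

In a graded lift, put $L_\omega=\{Z\in L:Z_{ab}=0\text{ unless }\chi^a+\chi^b=\omega\}$. The functions $c\mapsto c^\omega$ are linearly independent, so
\begin{equation}\label{eq:graded}
L=\bigoplus_\omega L_\omega,\qquad \pi(L_\omega)=\E_\omega,\qquad \ker\pi=\bigoplus_\omega(\ker\pi\cap L_\omega).
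\end{equation}
Thus auxiliary variables can be counted one weight $\omega$ at a time.

\begin{theorem}\label{thm:sym}
Let $N\subseteq\E$ be a proper cone with $\tau(c)N=N$ for all $c\in\R^p_{++}$. For every lift of $N$ there is a graded lift whose order and kernel dimension are no larger. In particular, if $N$ has a lift, then it has a graded minimal lift.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:reduced} we may start with a reduced lift $(L,\pi)$ of order $k$. We move it by the group, normalize it, and pass to a limit.

For a bounded semialgebraic map $f$ on $\R^p_{++}$, put
\[
\Lim f:=\lim_{s_p\to\infty}\cdots\lim_{s_1\to\infty}f(s).
\]
Each partial limit exists and is again bounded and semialgebraic. The operation $\Lim$ commutes with continuous maps, and $\Lim f$ lies in every closed set that contains the values of $f$. It is invariant under the group: $\Lim_sf(cs)=\Lim_sf(s)$. If $f(c,s)$ is semialgebraic and is bounded in $s$ for each $c$, then $\Lim_sf(c,s)$ is semialgebraic in $c$.

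\emph{Step 1: normalization.}
Fix $u_0$ in the interior of $N$. The fibre of $\tau(s)u_0$ is compact. It contains a positive definite matrix, since $\pi$ maps the relative interior of $L\cap\Sc^k_+$ onto the interior of $N$. Let $Z(s)$ be the unique maximizer of the determinant on this fibre. Its optimality condition says that $\langle Z(s)^{-1},Z\rangle=k$ for all $Z$ in the fibre. Put
\[
g(s)=Z(s)^{-1/2},\qquad L_s=g(s)Lg(s),\qquad \pi_s(Z)=\tau(s)^{-1}\pi\big(g(s)^{-1}Zg(s)^{-1}\big).
\]
Then $(L_s,\pi_s)$ is a lift of $N$ that depends semialgebraically on $s$. In this lift the fibre of $u_0$ contains $I$ and consists of matrices of trace $k$. Consequently, for $\lambda>0$,
\begin{equation}\label{eq:trace}
Z\in L_s\cap\Sc^k_+,\quad\lambda u_0-\pi_sZ\in N\quad\implies\quad\trace Z\le\lambda k.
\end{equation}
To see this, add to $Z$ an element of the fibre of $\lambda u_0-\pi_sZ$ and divide by $\lambda$. So the fibres of any fixed $u\in N$ are bounded uniformly in $s$.

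Let $P_s$ be the orthogonal projector of $\Sc^k$ onto $L_s$, and let $\Pi_s=\pi_sP_s$. If $\|Z\|\le1$, then $I\pm P_sZ\in L_s\cap\Sc^k_+$. So $\Pi_sZ$ lies in $(N-u_0)\cap(u_0-N)$, which is bounded because $N$ is closed and pointed. Hence $\Pi_s$ is bounded in $s$.

\emph{Step 2: the limit is a lift.}
The limit $P_\infty=\Lim P_s$ is an orthogonal projector of trace $\dim L$. Let $L_\infty$ be its range, and let $\pi_\infty$ be the restriction of $\Lim\Pi_s$ to $L_\infty$.

Let $Z\in L_\infty\cap\Sc^k_+$ and put $\varepsilon_s=\|P_sZ-Z\|$, so that $\Lim\varepsilon_s=0$. Then $P_sZ+\varepsilon_sI\in L_s\cap\Sc^k_+$, and hence $\Pi_sZ+\varepsilon_su_0\in N$. In the limit, $\pi_\infty Z\in N$.

Conversely, let $u\in N$, and let $Z_s$ be the element of least norm in the fibre of $u$ for $\pi_s$. It is semialgebraic in $s$, and bounded by \eqref{eq:trace}. The matrix $\Lim Z_s$ belongs to $L_\infty\cap\Sc^k_+$ and is mapped to $u$. Thus $(L_\infty,\pi_\infty)$ is a lift of order $k$ with $\dim\ker\pi_\infty=\dim\ker\pi$.

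\emph{Step 3: the limit is equivariant.}
Put $h(c,s)=g(s)g(cs)^{-1}$. By the definitions,
\begin{equation}\label{eq:h}
h(c,s)Zh(c,s)^T\in L_s,\qquad\pi_s\big(h(c,s)Zh(c,s)^T\big)=\tau(c)\pi_{cs}Z,\qquad\forall Z\in L_{cs}.
\end{equation}
For $Z=I$ this places $h(c,s)h(c,s)^T$ in the fibre of $\tau(c)u_0$. So $h(c,s)$ is bounded in $s$, and $\rho(c):=\Lim_sh(c,s)$ exists and is semialgebraic. The identity $h(cc',s)=h(c,s)h(c',cs)$ and the invariance of $\Lim$ give $\rho(cc')=\rho(c)\rho(c')$. Also $\rho(1,\dots,1)=I$. Given $Z\in L_\infty$, apply \eqref{eq:h} to $P_{cs}Z$ and take $\Lim$. This gives \eqref{eq:equiv} for $(L_\infty,\pi_\infty)$ and $\rho$.

\emph{Step 4: diagonalization.}
The homomorphism $\rho$ is semialgebraic, so it is continuous at some point, and hence everywhere. Therefore $\rho(c)=\exp(\sum_iM_i\log c_i)$ with commuting real matrices $M_i$. A nonreal eigenvalue of $M_i$ would make a function $t^\alpha\cos(\beta\log t)$ with $\beta\ne0$ semialgebraic. A nontrivial Jordan block for a real eigenvalue would make $\log t$ semialgebraic. Both are impossible. So there is a real invertible $S$ such that every $S\rho(c)S^{-1}$ is diagonal. Transporting the lift by $Z\mapsto SZS^T$ makes it graded.
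\end{proof}

\section{Lower Bounds on Auxiliary Variables}\label{sec:lower}

In Sections~\ref{sec:sparse} and~\ref{sec:nonneg} the cones consist of symmetric matrices of order $p$, and
\[
\tau(c)Y=\Diag(c)\,Y\Diag(c).
\]
So the entry $(i,j)$ has weight $e_i+e_j$.

\subsection{Patterns of Zeros}\label{sec:sparse}

Let $G$ be a graph on $\{1,\dots,p\}$. Let $\Sc_G$ be the space of symmetric matrices that vanish on the nonedges of $G$; the diagonal is unrestricted. Let $N_G$ be the orthogonal projection of $\Sc^p_+$ onto $\Sc_G$, i.e., the cone of partial matrices that have a positive semidefinite completion. It is proper and invariant under $\tau$, and $N_G^+=\Sc_G\cap\Sc^p_+$.

Let $\fillin(G)$ be the least number of edges whose addition makes $G$ chordal. Let $\kappa(G)$ be the least size of a set of nonedges that contains a diagonal of every induced four-cycle of $G$.

\begin{theorem}\label{thm:graph}
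For every graph $G$, we have $\kappa(G)\le\aux(N_G)\le\fillin(G)$.
\end{theorem}
\begin{proof}
A partial matrix on a chordal graph has a positive semidefinite completion if, and only if, all its clique submatrices are positive semidefinite \cite{GJSW}. Using one auxiliary variable for each added edge gives the upper bound.

For the lower bound, take a graded minimal lift $(L,\pi)$, of order $k$. If $ij$ is a nonedge, then $L_{e_i+e_j}\subseteq\ker\pi$. By \eqref{eq:graded}, it suffices to show that every induced four-cycle has a diagonal $ij$ with $L_{e_i+e_j}\ne\{0\}$. Suppose, on the contrary, that $1,2,3,4$ is an induced cycle with
\begin{equation}\label{eq:nochord}
L_{e_1+e_3}=L_{e_2+e_4}=\{0\}.
\end{equation}

Fix $B\succeq0$ in $L$ above the projection of the all-ones matrix, and write $B_{ab}=\langle\beta_a,\beta_b\rangle$ with $\beta_a\in\R^k$. Put
\[
W_i=\R^k\otimes\spanl\{\beta_a:\chi^a=e_i\},\qquad i=1,\dots,4.
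\]
By \eqref{eq:nochord}, the components of $B$ of weights $e_1+e_3$ and $e_2+e_4$ vanish. So $W_1\perp W_3$ and $W_2\perp W_4$. Let $P_1$ and $P_2$ be the orthogonal projectors onto $W_1$ and $W_2$. We show that $P_1P_2$ has infinitely many eigenvalues, which is a contradiction.

For $0<\theta<\pi/2$, define $X_\theta\succeq0$ by
\[
c^TX_\theta c=(c_1-c_2\cos\theta+c_4\sin\theta)^2+(c_3-c_2\sin\theta-c_4\cos\theta)^2 .
\]
Its entries $(1,3)$ and $(2,4)$ vanish, so $X_\theta\in N_G^+$. Let $A$ be a certificate for it, and write $A_{ab}=\langle\alpha_a,\alpha_b\rangle$ with $\alpha_a\in\R^k$. The matrix $\rho(c)B\rho(c)$ lies above the projection of $cc^T$. Therefore, for $c\in\R^p_{++}$,
\begin{equation}\label{eq:signomial}
c^TX_\theta c=\langle A,\rho(c)B\rho(c)\rangle=\Big\|\sum_\chi c^\chi f_\chi\Big\|^2,\qquad f_\chi:=\sum_{a:\,\chi^a=\chi}\alpha_a\otimes\beta_a .
\end{equation}

First, every $\chi$ with $f_\chi\ne0$ lies in the simplex $\Delta$ with vertices $e_1,\dots,e_4$. Otherwise there is $w\in\R^p$ such that the maximum of $\langle w,\chi\rangle$ over these $\chi$ is attained only once and exceeds $\max_{i\le4}w_i$. Along $c_i=\exp(tw_i)$, $t\to\infty$, the right side of \eqref{eq:signomial} would then dominate the left side.

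Next, only the vertices of $\Delta$ occur. The left side of \eqref{eq:signomial} vanishes when
\[
(c_1,c_2,c_3,c_4)=(t\cos\theta-\sin\theta,\ t,\ t\sin\theta+\cos\theta,\ 1),
\]
and these four numbers are positive for $t>\tan\theta$. For such $t$,
\[
\sum_\chi(t\cos\theta-\sin\theta)^{\chi_1}\,t^{\chi_2}\,(t\sin\theta+\cos\theta)^{\chi_3}f_\chi=0 .
\]
The three linear factors have distinct zeros. Analytic continuation around the zero of the $j$-th factor multiplies the term of $\chi$ by $\exp(2\pi\mathrm i\chi_j)$. Distinct characters of $\mathbb Z^3$ are linearly independent, so the sum over each class of $(\chi_1,\chi_2,\chi_3)$ modulo $\mathbb Z^3$ vanishes separately. Points of $\Delta$ have coordinate sum one, so two points in the same class differ by an integer vector. If they are distinct, both must be vertices. Hence a point $\chi$ that is not a vertex is alone in its class, and $f_\chi=0$.

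Now \eqref{eq:signomial} says that the vectors $f_i:=f_{e_i}\in W_i$, $i\le4$, have inner products $\langle f_i,f_j\rangle=(X_\theta)_{ij}$. It follows that they are unit vectors and that
\[
f_1=-\cos\theta\,f_2+\sin\theta\,f_4,\qquad f_2=-\cos\theta\,f_1-\sin\theta\,f_3 .
\]
So $P_2f_1=-\cos\theta\,f_2$ and $P_1f_2=-\cos\theta\,f_1$. Thus $\cos^2\theta$ is an eigenvalue of $P_1P_2$ for every $\theta$, while $P_1P_2$ does not depend on $\theta$.
\end{proof}

\begin{remark}
The two bounds agree for complete multipartite graphs. There, any two nonedges from different parts are the diagonals of an induced four-cycle. So all parts but one must be filled in, and the result is chordal. For these graphs a minimum chordal extension has the fewest variables among all semidefinite descriptions of $N_G$.
\end{remark}

\subsection{Nonnegativity Constraints}\label{sec:nonneg}

Let $\mathcal N^p$ be the cone of entrywise nonnegative matrices in $\Sc^p$. The cone $\Sc^p_++\mathcal N^p$ is proper and invariant under $\tau$. It is the polar of the doubly nonnegative cone $\Sc^p_+\cap\mathcal N^p$.

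\begin{theorem}\label{thm:spn}
We have $\aux(\Sc^p_++\mathcal N^p)=\binom p2$.
\end{theorem}
\begin{proof}
The off-diagonal entries of the nonnegative summand give a description with $\binom p2$ auxiliary variables. For the lower bound, take a graded minimal lift, fix $i<j$, and put $\omega=e_i+e_j$. By \eqref{eq:graded}, it suffices to show that $\ker\pi\cap L_\omega\ne\{0\}$.

Let $B$ be in the fibre of $E=e_ie_j^T+e_je_i^T$. All the matrices $c^{-\omega}\rho(c)B\rho(c)$ lie in this fibre, which is compact. So their entries $B_{ab}c^{\chi^a+\chi^b-\omega}$ are bounded in $c$, and $B\in L_\omega$. Choose $a$ with $B_{aa}>0$. Then $2\chi^a=\omega$.

Let $B'$ be in the fibre of $(e_i-e_j)(e_i-e_j)^T$, and let $B''$ be its component in $L_\omega$. Then $\pi B''=-E$ and $B''_{aa}=B'_{aa}\ge0$. Hence $B+B''$ is a nonzero element of $\ker\pi\cap L_\omega$.
\end{proof}

\subsection{Families of Rank-One Matrices}

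A \emph{spanning family} in $\R^r$ is an analytic semialgebraic map $v:\Omega\to\R^r$ whose values span $\R^r$, where $\Omega$ is a connected open semialgebraic subset of a Euclidean space. For a subspace $\mathcal M\subseteq\Sc^r$, we write $\Sc^r_+/\mathcal M$ for the image of $\Sc^r_+$ in the quotient $\Sc^r/\mathcal M$. The next result needs no symmetry.

\begin{theorem}\label{thm:rankone}
Suppose that there is a spanning family $v$ with $v(t)^TSv(t)=0$ for all $S\in\mathcal M$ and $t\in\Omega$. Then $\aux(\Sc^r_+/\mathcal M)=\dim\mathcal M$.
\end{theorem}
\begin{proof}
The hypothesis gives $\mathcal M\cap\Sc^r_+=\{0\}$, so the cone is proper. The quotient map is a lift with kernel $\mathcal M$. It remains to show that a minimal lift $(L,\pi)$ has $\dim L\ge r(r+1)/2$.

The functional $S\mapsto v(t)^TSv(t)$ is well defined on the quotient and nonnegative on the cone. Let $A(t)$ be its certificate of least norm. This is a semialgebraic function of $t$, so it is analytic on some open ball $\Omega'\subseteq\Omega$.

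Let $T_0$ be the set of tuples $(t_1,\dots,t_r)\in(\Omega')^r$ for which $v(t_1),\dots,v(t_r)$ is a basis. Their determinant is analytic and not identically zero on $\Omega^r$, so $T_0$ is dense in $(\Omega')^r$. For $i\le j$, let $T_{ij}$ be the set of tuples for which some $Z\in L$ satisfies
\begin{equation}\label{eq:good}
A(t_i)ZA(t_j)\ne0,\qquad A(t_l)Z=0\quad\text{for all }l\notin\{i,j\}.
\end{equation}
These sets are semialgebraic. We claim that they are dense.

Take a tuple in $T_0$. Choose $z$ with $z^Tv(t_i)=1$ and $z^Tv(t_l)=0$ for $l\ne i$, and let $Z$ be in the fibre of the class of $zz^T$. Then $\langle A(t_l),Z\rangle=(z^Tv(t_l))^2$. As the matrices are positive semidefinite, $A(t_l)Z=0$ for $l\ne i$, and $A(t_i)ZA(t_i)\ne0$. So $T_0\subseteq T_{ii}$. Moreover, the analytic map $t\mapsto A(t_i)ZA(t)$ is not identically zero on $\Omega'$. For $j>i$ we can therefore move $t_j$ by an arbitrarily small amount, keeping $Z$ and the other points fixed, so that \eqref{eq:good} holds. This proves the claim.

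Fix a tuple in the intersection of all $T_{ij}$, with corresponding matrices $Z_{ij}$, and suppose that $\sum_{i\le j}\gamma_{ij}Z_{ij}=0$. For $i<j$, multiply by $A(t_i)$ on the left and by $A(t_j)$ on the right. Only the term of $Z_{ij}$ survives, so $\gamma_{ij}=0$. The same operation with $i=j$ then gives $\gamma_{ii}=0$. So $L$ contains $r(r+1)/2$ linearly independent matrices.
\end{proof}

\section{Intrinsic Degeneracy of Semidefinite Relaxations}\label{sec:appl}

\subsection{The Vontope}

We index $\R^{n^2+1}$ by $0$ and by the \emph{cells} $(i,j)$ of an $n\times n$ matrix. A \emph{conflict} is a pair of distinct cells in the same row or in the same column. Let $\cU$ be the subspace of vectors $x$ whose row and column sums all equal $x_0$. It has dimension $r=(n-1)^2+1$, and it contains the vector $y_P=(1,\operatorname{vec}P)$ of each permutation matrix $P$. Let the columns of $\hat V$ be an orthonormal basis of $\cU$. The facially reduced vontope is
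\[
\cV_n=\big\{R\in\Sc^r_+:(\hat VR\hat V^T)_{00}=1,\ \ (\hat VR\hat V^T)_{\mu\nu}=0\text{ for all conflicts }\{\mu,\nu\}\big\}.
\]
It contains the points $R_P=\hat V^Ty_Py_P^T\hat V$. For $n\ge3$ it is strictly feasible, and its constraints have rank $n^3-2n^2+1$; see \cite{ZKRW} and \cite[\S5.3]{IJTW}.

We identify a dual variable in $\Sc^r$ with a quadratic form $q$ on $\cU$, so that $\langle q,R_P\rangle=q(y_P)$. Then $\range\cA^*$ is spanned by $x_0^2$ and the products $x_\mu x_\nu$ over all conflicts. By \eqref{eq:normal},
\begin{equation}\label{eq:vnormal}
N(\cV_n,R_I)=\range\cA^*+\{\sigma\succeq0:\sigma(y_I)=0\}.
\end{equation}

Let $\Gamma$ be the set of cells $(i,j)$ with $i\ne j$ and $i,j\le n-1$. Let $G_n$ be the graph on $\Gamma$ whose nonedges are the conflicts within $\Gamma$. The next lemma finds the completion cone of $G_n$ as a linear section of \eqref{eq:vnormal}.

\begin{lemma}\label{lem:slice}
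For $u\in\Sc_{G_n}$, put $q_u=\sum_{\mu,\nu\in\Gamma}u_{\mu\nu}x_\mu x_\nu$. Then $q_u\in N(\cV_n,R_I)$ if, and only if, $u\in N_{G_n}$.
\end{lemma}
\begin{proof}
If $S\succeq0$ is a completion of $u$, then $\sigma=\sum S_{\mu\nu}x_\mu x_\nu$ is positive semidefinite, vanishes at $y_I$, and differs from $q_u$ by a combination of conflict products. So $q_u$ belongs to \eqref{eq:vnormal}.

Conversely, suppose that $q_u-\sigma\in\range\cA^*$, with $\sigma\succeq0$ and $\sigma(y_I)=0$. The form $q_u-\sigma$ has the same value at all $y_P$, and its value at $y_I$ is zero. Hence
\begin{equation}\label{eq:agree}
\sigma(y_P)=q_u(y_P)\qquad\text{for every permutation matrix }P.
\end{equation}
By the \emph{support} of a permutation we mean the set of cells $(i,j)\in\Gamma$ such that it maps $i$ to $j$. The identity and the transpositions $(i\ n)$, $i<n$, have empty support. Their $n$ vectors $y_P$ are linearly independent, and by \eqref{eq:agree} they lie in the null space of $\sigma$. The linear forms on $\cU$ that vanish on these vectors make up a space of dimension $r-n=|\Gamma|$. This space contains the $x_\mu$, $\mu\in\Gamma$. These forms are independent, because the cycle $(n\ i\ j)$ has support $\{(i,j)\}$. So they are a basis of it, and
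\[
\sigma=\sum_{\mu,\nu\in\Gamma}S_{\mu\nu}x_\mu x_\nu\qquad\text{for some }S\succeq0 .
\]

We now apply \eqref{eq:agree} to three kinds of permutations in turn, with $i,j,h,l<n$ distinct.
\begin{enumerate}[(a)]
\item The cycle $(n\ i\ j)$ shows that $S$ and $u$ have the same diagonal.
\item The cycles $(i\ j)$ and $(n\ i\ j\ l)$ have supports $\{(i,j),(j,i)\}$ and $\{(i,j),(j,l)\}$. So $S$ and $u$ agree on these pairs.
\item The cycle $(n\ i\ j\ h\ l)$ has support $\{(i,j),(j,h),(h,l)\}$. By (a) and (b), $S$ and $u$ agree on the pair $\{(i,j),(h,l)\}$.
\end{enumerate}
Every edge of $G_n$ occurs in (b) or (c). Hence $S$ is a completion of $u$.
\end{proof}

\begin{lemma}\label{lem:count}
For $n\ge4$,
\[
\kappa(G_n)\ge d_n:=(n-2)(n-3)\max\Big\{\frac{n-1}2,\ n-7\Big\}.
\]
\end{lemma}
\begin{proof}
Each row and each column of $\Gamma$ has $n-2$ cells. So each cell is in $2(n-3)$ conflicts within $\Gamma$, and there are $(n-1)(n-2)(n-3)$ such conflicts. The two cells of a conflict lie on three lines (rows or columns) in total. If a second conflict avoids these lines, then the two conflicts are the diagonals of an induced four-cycle.

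Let $H$ be a set of conflicts containing a diagonal of every induced four-cycle. The row conflict $\{(i,j),(i,l)\}$ and the column conflict $\{(j,i),(l,i)\}$ are the diagonals of such a cycle. This pairs off all conflicts, so $H$ contains at least half of them.

Next, suppose that some conflict is not in $H$. Then every conflict not in $H$ has a cell on one of its three lines. There are at most $3(n-2)\cdot2(n-3)$ such conflicts. So in all cases $|H|\ge(n-2)(n-3)(n-7)$.
\end{proof}

\begin{theorem}\label{thm:vontope}
Let $n\ge4$ and let $P$ be a permutation matrix. In the standard formulation, $\dg(R_P)=n(n-1)(n-2)-1$. Moreover,
\[
d_n\ \le\ \idg(\cV_n,R_P)\ \le\ n(n-1)(n-2)-1-\binom{n-1}2 .
\]
For every formulation $(\cF,\varphi)$ of $\cV_n$, of any order, the following hold.
\begin{enumerate}[(i)]
\item Whenever the nearest point in $\cF$ to a given matrix lies above $R_P$, the Jacobian $J$ at every dual solution has nullity at least $d_n$.
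\item For all $W$ in a nonempty open subset of $\Sc^r$ that does not depend on the formulation, the multipliers of $\min\{\frac12\|\varphi(Y)-W\|^2:Y\in\cF\}$ form a set of dimension at least $d_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Permuting the rows gives a linear automorphism of $\cV_n$, so we may take $P=I$. Put $N=N(\cV_n,R_I)$.

The space $D(R_I)$ is the kernel of the map that sends $q\in\range\cA^*$ to the linear form $q(y_I,\cdot)$ on $\cU$. This map sends $x_0^2$ to $x_0$, and it sends $2x_{(i,i)}x_{(i,j)}$ to $x_{(i,j)}$ for $i\ne j$. These forms span the dual of $\cU$, so the map is onto. Therefore
\[
\dg(R_I)=(n^3-2n^2+1)-r=n(n-1)(n-2)-1 .
\]
Surjectivity also shows that every quadratic form is the sum of an element of $\range\cA^*$ and a form with $y_I$ in its null space. So $N$ has nonempty interior.

The $n-1$ linear forms $x_{(1,j)}$, $j\ge2$, are independent on $\cU$ and vanish at $y_I$. Their pairwise products are conflict products, so they lie in $D(R_I)$. Proposition~\ref{prop:remove} gives the upper bound.

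By \eqref{eq:mono}, Lemma~\ref{lem:slice}, Theorem~\ref{thm:graph} and Lemma~\ref{lem:count},
\[
\aux(N)\ge\aux(N_{G_n})\ge\kappa(G_n)\ge d_n .
\]
The lower bound and (ii) now follow from Theorem~\ref{thm:normal}, where the open set is the interior of $R_I-N$. Item (i) follows from Lemma~\ref{lem:jac}.
\end{proof}

Since $n(n-1)(n-2)-(n-2)(n-3)(n-7)=(n-2)(9n-21)$, this proves \eqref{eq:main}. The experiments in \cite{IJTW} have $n=10$. There the standard formulation has nullity $719$ at a permutation, and no formulation has nullity below $252$.

\begin{remark}
The bound $\aux(N)>0$ also excludes smooth parametrizations whose second-order critical points are optimal, the property called $2\Rightarrow1$ in \cite{LKB}. Let $n\ge4$, and let $\psi$ be a $C^2$ map from an open subset of a Euclidean space into $\cV_n$, with $\psi(z)=R_P$. The point $z$ is second-order critical for $\langle u,\psi\rangle$ exactly when $\psi'(z)^*u=0$ and $\nabla^2\langle u,\psi\rangle(z)\succeq0$. These $u$ form a cone that contains $N(\cV_n,R_P)$ and needs no auxiliary variable. So the inclusion is strict. For some linear objective, $z$ is second-order critical although $R_P$ is not optimal.
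\end{remark}

\subsection{Moment Matrices and Doubly Nonnegative Matrices}

Let $\cF$ be strictly feasible and let $X\in\cF$. Let the $r$ columns of $\bar V$ be a basis of the null space of $X$, and put
\[
\mathcal M_X=\{S\in\Sc^r:\bar VS\bar V^T\in\range\cA^*\}.
\]
Then $D(X)=\bar V\mathcal M_X\bar V^T$.

\begin{prop}\label{prop:rigid}
If the quadratic forms in $\mathcal M_X$ all vanish on some spanning family in $\R^r$, then $\idg(\cF,X)=\dg(X)$.
\end{prop}
\begin{proof}
Let $\iota:\Sc^r/\mathcal M_X\to\Sc^r$ be a linear right inverse of the quotient map. By \eqref{eq:normal}, the preimage of $N(\cF,X)$ under $u\mapsto\bar V\iota(u)\bar V^T$ is $\Sc^r_+/\mathcal M_X$. So Theorem~\ref{thm:normal}, \eqref{eq:mono} and Theorem~\ref{thm:rankone} give $\idg(\cF,X)\ge\dim\mathcal M_X=\dg(X)$. The reverse inequality holds because $\cF$ is a formulation of itself.
\end{proof}

Let $v_d(t)$ be the vector of the $k=\binom{n+d}{d}$ monomials of degree at most $d$ in $t\in\R^n$. The \emph{moment spectrahedron} is the intersection of $\Sc^k_+$ with the affine hull of the matrices $v_d(t)v_d(t)^T$. Let $\Sigma_{n,2d}$ be the cone of sums of squares of degree at most $2d$ in $n$ variables.

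\begin{corollary}\label{cor:moment}
\begin{enumerate}[(i)]
\item Suppose that $\cF\subseteq\Sc^k_+$ contains $v(t)v(t)^T$ for all $t$, where $v$ is a spanning family in $\R^k$. Then $\idg(\cF,X)=\dg(X)$ for every $X\in\cF$. This holds in particular for the moment spectrahedron.
\item With $k=\binom{n+d}d$, we have $\aux(\Sigma_{n,2d})=\binom{k+1}2-\binom{n+2d}{2d}$. This is the number of free parameters in a Gram matrix of a given polynomial.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) An average of the matrices $v(t)v(t)^T$ is positive definite, so $\cF$ is strictly feasible. For $S\in\mathcal M_X$, the functional $\bar VS\bar V^T$ is constant on $\cF$ and zero at $X$. So $S$ vanishes on the spanning family $\bar V^Tv(t)$, and Proposition~\ref{prop:rigid} applies.

(ii) The cone is isomorphic to $\Sc^k_+/\mathcal M$ with $\mathcal M=\{S:v_d^TSv_d\equiv0\}$. Apply Theorem~\ref{thm:rankone}.
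\end{proof}

\begin{corollary}\label{cor:dnn}
Let $C=\Sc^k_+\cap\mathcal N^k$ and let $X=\blkdiag(X_1,0)\in C$, where the zero block has order $p$. Then $\idg(C,X)\ge\binom p2$, with equality if $X_1\succ0$.
\end{corollary}
\begin{proof}
We have $N(C,X)=(\Sc^k_++\mathcal N^k)\cap X^\perp$. Its preimage under $U\mapsto\blkdiag(0,U)$ is $\Sc^p_++\mathcal N^p$. So the bound follows from Theorems~\ref{thm:normal} and~\ref{thm:spn}.

For equality, use the formulation $Y\succeq0$, $Y_{ij}=s_{ij}\ge0$ for $i<j$. An element of its space $D$ at the point above $X$ is determined by a symmetric matrix $Z$ with zero diagonal and $ZX=0$. If $X_1\succ0$, such matrices form a space of dimension $\binom p2$.
\end{proof}

\subsection{Degeneracy of Dimension One}

When $\dg(X)=1$, the reformulation of Proposition~\ref{prop:remove} succeeds whenever any reformulation does.

\begin{corollary}\label{cor:one}
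Let $\cF$ be strictly feasible, and suppose that $D(X)$ is spanned by $Z\ne0$. Then $\idg(\cF,X)=0$ if $\rank Z=2$, and $\idg(\cF,X)=1$ otherwise.
\end{corollary}
\begin{proof}
The matrix $Z$ is orthogonal to a positive definite feasible point, so it is indefinite. If it has rank two, then $Z=a_1a_2^T+a_2a_1^T$ with $a_1,a_2$ independent, and Proposition~\ref{prop:remove} applies.

Otherwise $\rank Z\ge3$. In suitable coordinates, $\mathcal M_X$ is then spanned by $z_1z_2-q(z_3,\dots,z_r)$ for a nonzero quadratic form $q$. This form vanishes on $v(t)=(1,q(t),t)$, $t\in\R^{r-2}$. The components of $v$ are linearly independent functions, so $v$ is a spanning family, and Proposition~\ref{prop:rigid} applies.
\end{proof}

\section{Conclusions}\label{sec:concl}

Failure of strict feasibility can always be repaired by changing the description of a spectrahedron. We have shown that degeneracy in general cannot. For the vontope, all but a fraction $\Theta(1/n)$ of the degeneracy at a permutation survives in every formulation. For moment matrices all of it survives, at every point. Newton methods for these sets therefore have to handle singular Jacobians directly.

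We have determined $\idg(\cV_n,R_P)$ only up to an additive $O(n^2)$, and its exact value remains open. We do not know whether $\aux(N_G)=\fillin(G)$ for every graph. We also have not treated the doubly nonnegative strengthening of the vontope, where the additional inequalities break the scaling symmetry that we used. For that set, Corollary~\ref{cor:birkhoff} shows that a formulation with a nondegenerate point above a permutation would need order at least $(n-1)!$.

\end{document}
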